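# Personalized PCA: A Short Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main guarantee for personalized PCA (`PerPCA`), due to Shi and Al Kontar: their federated Stiefel gradient method converges linearly to the optimal shared and unique subspaces. The proof tracks projections instead of bases. A least-squares comparison bounds the progress of one round without expanding any retraction. A single two-point inequality then supplies both the Polyak–Łojasiewicz inequality and quadratic growth. Beyond elementary linear algebra, we use only Weyl's inequalities. The resulting theorem is stronger than the original: it allows population covariances of any rank, larger stepsizes and a larger basin of attraction, and it has a better rate. The statistical error bound and the global convergence theorem for `PerPCA` are proved along the way.

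## 1 Introduction

Principal component analysis (PCA) describes a dataset by one low-dimensional subspace. When the data come from several clients, one subspace may describe none of them well. Shi and Al Kontar (2024) therefore proposed `PerPCA`, which fits global principal components (PCs) common to all clients and, orthogonal to these, local PCs for each client.

Their main theorem states that a federated gradient algorithm, started near the optimum, converges to it linearly. The rate improves as the local subspaces become less aligned. The theorem rests on a statistical error bound, which shows that misalignment makes the global and local PCs identifiable.

The original proof is long for two reasons. First, each round contains three retractions and a correction step. These are expanded to second order and controlled by a pair of Lyapunov functions. Second, the Polyak–Łojasiewicz (PL) inequality is derived by aligning optimal bases with the current ones and expanding around them, which produces ten terms and eight remainders.

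Both computations can be avoided. The retractions and the correction only change the basis of a client's subspace, so we never need to estimate them. For the PL inequality, we expand around the current iterate instead of the optimum. The objective is linear in the projections, so this expansion is exact, and it leaves a single remainder.

### 1.1 Main contributions

- **Ascent**: One least-squares comparison shows that each round gains a fixed multiple of the squared gradient norm (Lemma 5). It applies to any orthonormalization.
- **Geometry**: One inequality compares a near-optimal point with an arbitrary feasible point (Lemma 8). At the iterate it gives the PL inequality, and at the optimum it gives quadratic growth.
- **Convergence**: These two lemmas prove local linear convergence (Theorem 6). The theorem of Shi and Al Kontar is a special case (Corollary 7).

### 1.2 Organization

Section 2 covers earlier work and notation. Section 3 states the problem, and Section 4 gives the statistical error bound. Section 5 recalls the algorithm, and Section 6 presents the convergence results. Appendices A–C contain the complete proofs.

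## 2 Preliminaries

### 2.1 Related work

**Shared and unique features.** The decomposition into joint and individual variation goes back to Lock et al. (2013). The model, the misalignment condition and the algorithm studied here are those of Shi and Al Kontar (2024). So are the plan of combining sufficient ascent with a PL inequality and the observation that a client's objective depends only on the joint span of its PCs. We know of no other proof of their convergence theorem. Shi, Fattahi and Al Kontar (2023) prove linear convergence for a different, factorized algorithm, whose correction step leaves the fit unchanged.

Feng et al. (2018) estimate the shared subspace from an average of projections. Yang and Ma (2025) analyze that estimator and read misalignment as an eigengap of the average, a viewpoint we use in Lemma 8. See Song, Yang and Ma (2026) for later statistical results.

**Gradient methods for one subspace.** Tang (2019) proves linear convergence of the matrix Krasulina method on low-rank data. Amid and Warmuth (2019) treat Krasulina's update as a gradient step on the reconstruction error. Holding the scores fixed while the basis moves, as we do in Lemma 5, is the familiar device of alternating least squares and of EM for PCA (Roweis, 1998). Alimisis and Vandereycken (2022) prove a convexity-like inequality for the block Rayleigh quotient along Grassmann geodesics. Lemma 8 plays the same role for coupled subspaces.

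**Curvature and the PL inequality.** Lemma 2 is the computation behind the curvature lemma of Vu et al. (2013), with the off-diagonal block retained. The passage from strong concavity to a PL inequality, and from there to a linear rate, is classical (Polyak, 1963; Karimi et al., 2016).

Table 1 compares the two convergence theorems.

| | Shi and Al Kontar (2024) | Theorem 6 |
|---|---|---|
| Population covariance | rank $2r$, eigengap $\delta$ | any rank, eigengap $\delta$ |
| Sampling error $\varepsilon$ | $\lesssim \theta^2\delta^2/G$ | $\lesssim \sqrt\theta\,\delta^2/G$ |
| Initial optimality gap | $\lesssim \theta^3\delta^3/G^2$ | $\lesssim \theta\delta^3/G^2$ |
| Stepsize $\eta$ | $\lesssim 1/(G\sqrt r)$ | $\le 1/G$ |
| Contraction per round | $1-\eta\theta\delta/32$ | $1-\eta\theta\delta/8$ |

*Table 1: Hypotheses and rates. Here $\theta$ is the misalignment and $G$ bounds the operator norms of the covariances.*

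### 2.2 Notations

We write $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. Recall that $M\preceq M'$ and $C\succeq0$ imply $\langle M,C\rangle\le\langle M',C\rangle$.

Weyl's inequalities state that $|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|_{op}$ for symmetric matrices, and $|\sigma_j(M)-\sigma_j(M')|\le\|M-M'\|_{op}$ for rectangular ones (Horn and Johnson, 2013).

All projections are orthogonal. Two projections satisfy $\langle E,E'\rangle=\|EE'\|_F^2$. When they have equal rank, we define the symmetric distance $s\ge0$ by

$$
s(E,E')^2=\tfrac12\|E-E'\|_F^2=\langle I-E,E'\rangle=\|(I-E)E'\|_F^2 .
$$

For $S\succeq0$ and a rank-$k$ projection $W$ with complement $K=I-W$, we set

$$
\operatorname{gap}(S,W)=\lambda_k(WSW)-\lambda_1(KSK).
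$$

## 3 What Does `PerPCA` Optimize?

Client $i\in\{1,\dots,N\}$ holds a $d\times d$ sample covariance $S_i\succeq0$. A *feasible point* $x=(U,\{V_i\})$ consists of global PCs $U\in\mathbb R^{d\times r_1}$ and local PCs $V_i\in\mathbb R^{d\times r_{2,i}}$ such that each $X_i=[U,V_i]$ has orthonormal columns. Its projections are

$$
P=UU^\top,\qquad Q_i=V_iV_i^\top,\qquad W_i=P+Q_i,\qquad K_i=I-W_i .
$$

A prime or star on $x$ carries over to these matrices. `PerPCA` maximizes

$$
f(x)=\frac12\sum_{i=1}^N\langle S_i,W_i\rangle
$$

over the compact set of feasible points. Let $\hat x$ be any maximizer, and let $\phi(x)=f(\hat x)-f(x)$ be the optimality gap.

We compare two feasible points $x,x'$ through

$$
p=s(P,P'),\qquad w_i=s(W_i,W_i'),\qquad D=D(x,x')=\Big(\sum_i w_i^2\Big)^{1/2}.
$$

Since $W_i'=P'+Q_i'$ and $Q_i'\preceq I-P'$,

$$
\langle K_i,P'\rangle+\langle K_i,Q_i'\rangle=w_i^2,\qquad \langle P,Q_i'\rangle\le p^2 . \tag{1}
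$$

The guarantees are stated for the subspace error

$$
L(x,x')=\|P-P'\|_F^2+\frac1N\sum_i\|Q_i-Q_i'\|_F^2 .
$$

## 4 Why Are the PCs Identifiable?

Let $\Sigma_i\succeq0$ be the population covariances, and let the feasible point $x^\star$ be the ground truth. The sampling error is $\varepsilon=(\sum_i\|S_i-\Sigma_i\|_F^2)^{1/2}$.

**Assumption 4.1 (Eigengap).** There is $\delta>0$ such that $K_i^\star\Sigma_iW_i^\star=0$ and $\operatorname{gap}(\Sigma_i,W_i^\star)\ge\delta$ for all $i$.

**Assumption 4.2 (Misalignment).** There is $\theta\in(0,1)$ such that $\lambda_1\big(\frac1N\sum_iQ_i^\star\big)\le1-\theta$.

We call a feasible point *$\theta$-misaligned* if

$$
\frac1N\sum_iK_i\succeq\theta\,(I-P). \tag{2}
$$

Because $K_i=I-P-Q_i$ and $Q_iP=0$, Assumption 4.2 says exactly that $x^\star$ is $\theta$-misaligned.

### 4.1 Statistical error

**Theorem 1.** *Under Assumptions 4.1 and 4.2, every feasible $x$ satisfies*

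$$
D(x^\star,x)^2\le\frac{2\big(\varepsilon^2+2\delta\phi(x)\big)}{\delta^2},
\qquad
L(x^\star,x)\le\frac{8\big(\varepsilon^2+2\delta\phi(x)\big)}{N\theta\delta^2}.
$$

At $x=\hat x$, the second bound is Theorem 1 of Shi and Al Kontar, with the same constant. We follow their outline but keep the term $\phi(x)$, so that the theorem also locates the iterates.

### 4.2 Key lemmas

Theorem 1 follows from two lemmas, both of which we use again for convergence.

**Lemma 2 (Block expansion).** *Let $S\succeq0$, let $W,W'$ be projections of equal rank, and let $K=I-W$. Then*

$$
\langle S,W'-W\rangle\le2\langle KSW,W'\rangle-\operatorname{gap}(S,W)\,s(W,W')^2 .
$$

**Lemma 3 (Separation).** *If $x$ is $\theta$-misaligned with $\theta\in(0,1)$, then every feasible $x'$ satisfies*

$$
Np^2\le\frac{D^2}{\theta},\qquad L(x,x')\le\frac{4D^2}{N\theta}.
$$

The second bound in Lemma 3 is the key lemma of Appendix A in Shi and Al Kontar (2024), and our proof condenses their trace comparisons. The proofs for this section are in Appendix A.

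## 5 One Round of the Algorithm

The tangent projection of client $i$'s gradient $S_iX_i$ on the Stiefel manifold is $S_iX_i-X_i(X_i^\top S_iX_i)=K_iS_iX_i$. The server averages the global parts of these matrices, and each client keeps its local part. The update directions and the gradient norm $g\ge0$ are therefore

$$
A=\frac1N\sum_iK_iS_iU,\qquad B_i=K_iS_iV_i,\qquad g(x)^2=N\|A\|_F^2+\sum_i\|B_i\|_F^2 .
$$

Write $\operatorname{orth}(M)$ for any orthonormal basis of the column space of $M$.

> **Algorithm 1** (`PerPCA`, one round $x\mapsto x^+$ with stepsize $\eta$)
>
> 1. Client $i$ sends $U+\eta K_iS_iU$ to the server and sets $\widetilde V_i=\operatorname{orth}(V_i+\eta B_i)$.
> 2. The server averages and broadcasts $U^+=\operatorname{orth}(U+\eta A)$.
> 3. Client $i$ corrects its local PCs: $V_i^+=\operatorname{orth}\big((I-P^+)\widetilde V_i\big)$.

The generalized retractions of Shi and Al Kontar preserve column spaces by definition. Algorithm 1 thus includes their Algorithm 2 with choice 1, which is the subject of their convergence theorems, for every generalized retraction. We denote the iterates by $x_0,x_1,\dots$, with $x_0$ feasible.

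Put $Z_i=[A,B_i]$. Since $U^\top A=0$ and $X_i^\top B_i=0$, the matrix $X_i^\top(X_i+\eta Z_i)$ is triangular with unit diagonal. Hence $X_i+\eta Z_i$ has full column rank, no step loses rank, and $x^+$ is feasible. The three steps are column operations on $X_i+\eta Z_i$, so

$$
K_i^+(X_i+\eta Z_i)=0 . \tag{3}
$$

We need nothing else about the algorithm.

## 6 How Fast Does Algorithm 1 Converge?

### 6.1 Global convergence

**Theorem 4.** *If $\|S_i\|_{op}\le G$ for all $i$ and $0<\eta\le1/G$, then for every feasible $x_0$ and every $R\ge1$,*

$$
\min_{0\le\tau<R}g(x_\tau)^2\le\frac{2\phi(x_0)}{\eta R}.
$$

This is the $O(1/R)$ guarantee proved in Appendix D of Shi and Al Kontar (2024), now with a stepsize independent of the ranks. It follows by summing the next lemma over the rounds.

**Lemma 5 (Sufficient ascent).** *Under the hypotheses of Theorem 4, every feasible $x$ satisfies $f(x^+)\ge f(x)+\frac\eta2\,g(x)^2$.*

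The idea is to reconstruct the data from the new, unnormalized basis with the old scores. Projecting onto the new subspace can only do better. Appendix B gives the computation.

### 6.2 Local convergence

**Assumption 6.1 (Bounded covariances).** $\|S_i\|_{op}\le G$ and $\|\Sigma_i\|_{op}\le G$ for all $i$.

We say that a feasible point $x$ lies in the *basin* if

$$
\varepsilon^2+2\delta\phi(x)\le\frac{\theta\delta^4}{2500\,G^2}. \tag{4}
$$

**Theorem 6 (Linear convergence).** *Under Assumptions 4.1, 4.2 and 6.1, let $x_0$ lie in the basin and let $0<\eta\le1/G$. Then for every $R\ge0$,*

$$
\phi(x_R)\le\Big(1-\frac{\eta\theta\delta}{8}\Big)^R\phi(x_0),
\qquad
L(\hat x,x_R)\le\frac{32}{N\theta\delta}\,\phi(x_R).
$$

We now check that this contains the original theorem in its formal version (Shi and Al Kontar, 2024, Section 6.2 and Appendix E).

**Corollary 7.** *Let Assumption 4.2 hold. Suppose that for some $\mu>0$ and all $i$,*

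$$
\Sigma_iW_i^\star=\Sigma_i,\qquad \Sigma_i\succeq\mu W_i^\star,\qquad \|S_i\|_{op}\le G_0,\qquad \|S_i-\Sigma_i\|_{op}\le G_0,
$$

*and that*

$$
\varepsilon\le\frac{\mu^2\theta^2}{2\cdot128^2\,G_0},\qquad \phi(x_0)\le\frac{\mu^3\theta^3}{411041792\,G_0^2}.
$$

*Then for $0<\eta\le1/(2G_0)$, both $\phi(x_R)$ and $L(\hat x,x_R)$ are $O\big((1-\eta\mu\theta/32)^R\big)$.*

**Proof.** Assumptions 4.1 and 6.1 hold with $\delta=\mu$ and $G=2G_0$. At $x_0$, the left side of (4) is at most $10^{-8}\theta\mu^4/G_0^2$, while the right side equals $10^{-4}\theta\mu^4/G_0^2$. Apply Theorem 6. ∎

The original stepsizes are at most $C_\eta/(G_0\sqrt r)$, where $r$ is the common rank and $C_\eta<1/2$, so all of them are covered. The original theorem also assumes equal ranks and a second bound on $\varepsilon$, which we do not need.

#### 6.2.1 Outline of the proof and the key lemma

Theorem 6 rests on the following form of strong concavity.

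**Lemma 8 (Two-point inequality).** *Under Assumptions 4.1, 4.2 and 6.1, let $x$ lie in the basin. Then $x$ is $(\theta/2)$-misaligned, and every feasible $x'$ satisfies*

$$
f(x')-f(x)\le\frac{2}{\sqrt\theta}\,g(x)\,D(x,x')-\frac\delta4\,D(x,x')^2 . \tag{5}
$$

Taking $x'=\hat x$ gives the PL inequality, which Lemma 5 turns into a linear rate. Taking $x=\hat x$ gives quadratic growth, which transfers that rate to the subspaces. The full proofs are in Appendix C.

## 7 Conclusion

The linear convergence of `PerPCA` follows from a least-squares comparison and a block expansion at the current iterate. Neither argument depends on the choice of bases or on the population covariances having low rank. Like the original analysis, ours treats choice 1 of the algorithm. Choice 2 orthonormalizes the global and local PCs jointly before averaging, so (3) need not hold for it.

## Appendix A. Proof of Theorem 1

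**Proof of Lemma 2.** Writing $S=(W+K)S(W+K)$ gives the identity

$$
\langle S,W'-W\rangle=2\langle KSW,W'\rangle+\langle KSK,W'\rangle-\langle WSW,I-W'\rangle .
$$

Let $k$ be the rank of $W$. The claim follows from $KSK\preceq\lambda_1(KSK)K$ and $WSW\succeq\lambda_k(WSW)W$, because $\langle K,W'\rangle=\langle W,I-W'\rangle=s(W,W')^2$. ∎

**Proof of Lemma 3.** By (2) and (1),

$$
N\theta p^2\le\sum_i\langle K_i,P'\rangle\le D^2 .
$$

Using $I-Q_i=K_i+P$, then (1), and then the last display,

$$
\sum_i s(Q_i,Q_i')^2=\sum_i\langle K_i+P,Q_i'\rangle\le D^2-\sum_i\langle K_i,P'\rangle+Np^2\le D^2+(1-\theta)Np^2\le\frac{D^2}\theta .
$$

Finally, $L(x,x')=2p^2+\frac2N\sum_is(Q_i,Q_i')^2$. ∎

**Proof of Theorem 1.** Let $D=D(x^\star,x)$. Apply Lemma 2 to $\Sigma_i$ at $W_i^\star$, where the off-diagonal block vanishes, and then use Cauchy–Schwarz:

$$
\begin{aligned}
\delta D^2\le\sum_i\langle\Sigma_i,W_i^\star-W_i\rangle
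&=2\big(f(x^\star)-f(x)\big)+\sum_i\langle\Sigma_i-S_i,W_i^\star-W_i\rangle\\
&\le2\phi(x)+\sqrt2\,\varepsilon D .
\end{aligned}
$$

Since $\sqrt2\,\varepsilon D\le\delta D^2/2+\varepsilon^2/\delta$, the first bound follows. Lemma 3 at $x^\star$ gives the second. ∎

## Appendix B. Proof of Theorem 4

**Proof of Lemma 5.** Multiplying (3) on the right by $X_i^\top$ gives $K_i^+=K_i^+(K_i-\eta Z_iX_i^\top)$. A projection does not increase the Frobenius norm, so

$$
\begin{aligned}
\langle S_i,K_i^+\rangle=\|K_i^+S_i^{1/2}\|_F^2
&\le\|(K_i-\eta Z_iX_i^\top)S_i^{1/2}\|_F^2\\
&\le\langle S_i,K_i\rangle-2\eta\langle K_iS_iX_i,Z_i\rangle+\eta^2G\|Z_i\|_F^2 .
\end{aligned}
$$

By the definitions of $A$ and $B_i$, both $\sum_i\langle K_iS_iX_i,Z_i\rangle$ and $\sum_i\|Z_i\|_F^2$ equal $g(x)^2$. Hence

$$
2\big(f(x^+)-f(x)\big)=\sum_i\langle S_i,K_i-K_i^+\rangle\ge(2\eta-\eta^2G)\,g(x)^2\ge\eta\,g(x)^2 .
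$$

This proves the lemma. ∎

Summing over the rounds gives $\frac\eta2\sum_{\tau<R}g(x_\tau)^2\le\phi(x_0)$, which proves Theorem 4.

## Appendix C. Proof of Theorem 6

**Proof of Lemma 8.** Note that $\delta\le\|\Sigma_i\|_{op}\le G$.

*Step 1: $x$ inherits the eigengap and the misalignment.* Theorem 1 and (4) give

$$
\|W_i-W_i^\star\|_{op}\le\sqrt2\,D(x^\star,x)\le\rho:=\frac{\sqrt\theta\,\delta}{25\,G},
\qquad \varepsilon\le\frac{\sqrt\theta\,\delta}{50}.
$$

In each of $K_iS_iW_i$, $W_iS_iW_i$ and $K_iS_iK_i$, replace the outer factors by their starred versions and $S_i$ by $\Sigma_i$, one factor at a time. The product changes by at most $2G\rho+\varepsilon\le\beta:=\sqrt\theta\,\delta/10$ in operator norm. By Assumption 4.1 and Weyl's inequality,

$$
\|K_iS_iW_i\|_{op}\le\beta,\qquad \operatorname{gap}(S_i,W_i)\ge\delta-2\beta\ge\tfrac45\delta . \tag{6}
$$

Stack the matrices $K_i/\sqrt N$ into $H\in\mathbb R^{Nd\times d}$, so that $H^\top H=\frac1N\sum_iK_i$. Then $\|H-H^\star\|_{op}\le\rho$, and $\sigma_{d-r_1}(H^\star)\ge\sqrt\theta$ by (2). Weyl's inequality gives

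$$
\sigma_{d-r_1}(H)\ge\sqrt\theta-\rho\ge\sqrt{\theta/2}.
$$

Since $HP=0$ and $P$ has rank $r_1$, this means $H^\top H\succeq\frac\theta2(I-P)$. So $x$ is $(\theta/2)$-misaligned, and Lemma 3 yields

$$
Np^2\le2D^2/\theta . \tag{7}
$$

*Step 2: expansion at $x$.* Lemma 2 and (6) give

$$
f(x')-f(x)\le\sum_i\langle K_iS_iW_i,W_i'\rangle-\tfrac25\,\delta D^2 . \tag{8}
$$

We split each summand into a global gradient term, a local gradient term and a remainder:

$$
\langle K_iS_iW_i,W_i'\rangle=\langle K_iS_iP,P'\rangle+\langle K_iS_iQ_i,W_i'\rangle+\langle K_iS_iP,Q_i'\rangle .
$$

We have $A=(I-P)A$ and $B_i=K_iB_i$. Also, (1) gives $\|PQ_i'\|_F\le p$ and $\|K_iQ_i'\|_F\le w_i$. Therefore

$$
\begin{aligned}
\sum_i\langle K_iS_iP,P'\rangle&=N\langle AU^\top,(I-P)P'\rangle\le N\|A\|_F\,p,\\
\langle K_iS_iQ_i,W_i'\rangle&=\langle B_iV_i^\top,K_iW_i'\rangle\le\|B_i\|_F\,w_i,\\
\langle K_iS_iP,Q_i'\rangle&=\langle(K_iS_iW_i)PQ_i',K_iQ_i'\rangle\le\beta\,p\,w_i .
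\end{aligned}
$$

Summing, and using Cauchy–Schwarz and (7),

$$
\sum_i\langle K_iS_iW_i,W_i'\rangle\le g(x)\sqrt{Np^2+D^2}+\beta\sqrt N\,p\,D\le\frac2{\sqrt\theta}\,g(x)D+\frac{\sqrt2}{10}\,\delta D^2 .
$$

Since $\frac25-\frac{\sqrt2}{10}>\frac14$, substituting into (8) proves (5). ∎

**Proof of Theorem 6.** By Lemma 5, $\phi(x_\tau)$ does not increase, so every iterate lies in the basin. Apply (5) with $x=x_\tau$ and $x'=\hat x$, and maximize the right side over $D$. This gives the PL inequality

$$
\phi(x_\tau)\le\frac{4}{\theta\delta}\,g(x_\tau)^2 .
$$

Lemma 5 then yields $\phi(x_{\tau+1})\le(1-\eta\theta\delta/8)\,\phi(x_\tau)$, which proves the first claim.

The maximizer $\hat x$ also lies in the basin. Moreover $g(\hat x)=0$, since otherwise one round from $\hat x$ would increase $f$ by Lemma 5. Lemma 8 with $x=\hat x$ and $x'=x_R$ shows that $\hat x$ is $(\theta/2)$-misaligned and that $D(\hat x,x_R)^2\le4\phi(x_R)/\delta$. By Lemma 3,

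$$
L(\hat x,x_R)\le\frac{8\,D(\hat x,x_R)^2}{N\theta}\le\frac{32}{N\theta\delta}\,\phi(x_R),
$$

which proves the second claim. ∎
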